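# Sum Edge Coloring of Multigraphs with Polylogarithmic Additive Error per Edge

Claude

*Autonomous unpublished manuscript*

We study the scheduling of unweighted unit-length biprocessor jobs to minimize total completion time (BPSMS), also known as sum edge coloring of multigraphs. Halldórsson, Kortsarz and Sviridenko obtained a ratio of 1.8298 from a configuration LP, and a ratio tending to about 1.796 on simple graphs of large average degree.

We show that their LP is accurate up to a polylogarithmic *additive* term per edge. If a multigraph has $m$ edges and LP value $opt^*$, then it has a coloring of sum $opt^*+O(m\log^4(2opt^*/m))$. With the algorithmic form of the Goldberg–Seymour theorem as a subroutine, such a coloring is found in expected polynomial time. The resulting ratio is $1+O(\log^4\bar d/\bar d)$ on all multigraphs of average degree $\bar d\ge2$. The main ingredient is a theorem on extending a partial edge coloring while nearly preserving the sizes of its color classes.

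Additional Key Words and Phrases: Edge Scheduling, Configuration LP, Goldberg–Seymour Theorem

## 1. INTRODUCTION

An instance of BPSMS is a loopless multigraph $G$ with $m$ edges, listed individually. Vertices are processors, and an edge is a unit job that occupies both of its ends. A schedule gives the edges positive integer colors, distinct on adjacent edges, and its cost is the sum of the colors. We write $opt$ for the least cost.

A greedy schedule is 2-approximate [Bar-Noy et al. 1998], and a ratio of $\sqrt2$ is known in the bipartite case [Gandhi and Mestre 2009]. Halldórsson et al. [2011] introduced a configuration LP for the problem and obtained the ratio 1.8298. For simple graphs of average degree $\bar d$ they also obtained a ratio of about $1.796+O(\log\bar d/\bar d)$. They noted that they knew of no integrality gap close to their guarantee. The problem is APX-hard [Marx 2009], but this forces only a constant average delay per job. It leaves open how much must be lost when schedules are long.

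*Related problems.* For the number of colors, the corresponding question is settled. Let $\Delta(H)$ be the maximum degree of a multigraph $H$, and let $\Gamma(H)$ be the maximum of $2|E(S)|/(|S|-1)$ over odd vertex sets $S$ with $|S|\ge3$. The fractional chromatic index is $\chi^*(H)=\max(\Delta(H),\Gamma(H))$ [Edmonds 1965], and Kahn [1996] proved that it is asymptotic to the chromatic index. We use the following sharper result.

**Goldberg–Seymour Theorem** [Chen et al. 2019]. *If $k$ is an integer with $\Delta(H)\le k-1$ and $\Gamma(H)\le k$, then $H$ has a $k$-edge-coloring.*

Polynomial-time algorithms for finding this coloring are given in the preprints [Chen et al. 2024; Jing 2023]. Our running time claims rely on them. Our existence claims need only the theorem.

The work closest to ours is that of Rohwedder and Schnaars [2026], who give an asymptotic $(2+\epsilon)$-approximation for completion times of groups of edges. They round an LP into blocks of $L$ slots and color each block with a constant number of extra colors. Their bound on the delay of a job due at time $t$ is $O(L+t/L)$, which is of order $\sqrt t$ at best. We build on their rounding, and obtain a polylogarithmic error by recovering the capacity wasted in each block.

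### 1.1 Our results

Let $opt^*\le opt$ be the value of the configuration LP.

**THEOREM 1.1.** *For every loopless multigraph with $m\ge1$ unweighted edges, one can find in expected polynomial time an edge coloring of sum at most*
$$opt^*+O\big(m\log^4(2opt^*/m)\big).$$

**COROLLARY 1.2.** *On unweighted multigraphs of average degree $\bar d\ge2$, the ratio of this algorithm and the integrality gap of the LP are both $1+O(\log^4\bar d/\bar d)$.*

Since $m\le opt$, APX-hardness implies that achieving $opt+\epsilon m$ is NP-hard for some $\epsilon>0$. Thus the additive term is best possible up to the polylogarithmic factor. We do not improve the ratio on instances where $opt/m$ is small.

The proof rests on a result of independent interest. The *distance* between two partial colorings with class sizes $n_1,\dots,n_k$ and $n'_1,\dots,n'_k$ is $\sum_i|n_i-n'_i|$.

**THEOREM 1.3.** *Let $k\ge2$ be even, let $s\ge100\log_2k$, and let $\chi^*(H)\le k-s$. Let $N$ be the number of vertices of degree at least $k/2$. Given a partial $k$-edge-coloring of $H$ with $u$ uncolored edges, one can find in expected polynomial time a partial $k$-edge-coloring at distance $O(u\log k)$ from it with $O(N\log k)$ uncolored edges.*

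This theorem may recolor many edges and controls only the class sizes. For that reason, Theorem 1.1 does not cover weighted jobs.

## 2. AN OVERVIEW OF THE MAIN ALGORITHM

We arrange the colors in a binary tree of intervals. By rounding the LP, we assign to each interval of $k$ colors a subgraph that fits into it fractionally with $\Theta(\log^2k)$ colors to spare.

We then color from the leaves upward. A parent needs only about as many spare colors as one of its children, so a merge releases capacity. We fill that capacity with edges set aside for the parent.

Recoloring the parent from scratch would destroy the class sizes, which determine the objective. Theorem 1.3 instead performs the merge at a cost of $O(k\log k)$ per waiting edge. Only about a $\mathrm{polylog}(k)/k$ fraction of the edges is waiting, so each height of the tree adds a polylogarithmic average delay.

Section 3 derives Theorem 1.1 from Theorem 1.3, and Section 4 proves the latter.

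## 3. AN APPROXIMATION ALGORITHM USING CONFIGURATION LP

The configuration LP chooses a distribution over matchings for each slot $t\le2\Delta-1$. Let $x_t=(x_{et})_e$ be its vector of marginals, let $|x_t|=\sum_ex_{et}$, and let $P$ be the matching polytope. The LP then reads
$$opt^*=\min\Big\{\sum_tt\,|x_t|\ :\ x_t\in P\text{ for all }t,\quad\sum_tx_{et}=1\text{ for all }e\Big\}.$$
It is solvable in polynomial time, since $P$ has a separation oracle [Padberg and Rao 1982]. Fix an optimum, and put $x_t=0$ for later slots. The sequence $|x_t|$ is non-increasing, as otherwise exchanging two slots would lower the value.

### 3.1 The rounding algorithm

For $h\ge0$ put
$$k_h=2^{h+13},\qquad s_h=256(h+4)^2,\qquad\ell_h=k_h-s_h .$$
Then $\ell_h\ge k_h/2$. For $h\ge1$, let $o_h=\ell_h-2\ell_{h-1}=256(h^2+4h+2)$.

Take a complete binary tree whose height is the least $h$ with $\ell_h\ge2\Delta$. A node $I$ of height $h$ has a *span* of $\ell_h$ consecutive slots and a *palette* $\{a_I+1,\dots,a_I+k_h\}$. At the root, both start at 1. The children of $I$ receive the two halves of its palette.

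The span of $I$ consists of the span of its left child, then that of its right child, then $o_h$ slots that $I$ *owns*. A leaf owns its whole span. Let $h(t)$ be the height of the owner of slot $t$.

For an assignment $\sigma$ of edges to slots, let $G_I$ be the set of edges assigned to the span of $I$. Let $E_I$ be the set assigned to the slots that $I$ owns. The following is proved in the appendix.

**PROPOSITION 3.1.** *For any integer slot costs $c(t)$, one can find in polynomial time an assignment $\sigma$ such that $\sum_ec(\sigma(e))\le\sum_tc(t)|x_t|$ and $\chi^*(G_I)\le\ell_h+60(h+1)^2$ for every node $I$ of height $h$.*

In particular, $G_I$ satisfies the hypothesis of Theorem 1.3 with $k=k_h$ and $s=s_h/2$. Put $\lambda(t)=\lceil\log_2(2t)\rceil$ and, for a large absolute integer constant $\kappa$,
$$c(t)=t+\kappa\big((h(t)+1)k_{h(t)}+\lambda(t)^3\big).$$

The algorithm has two steps.

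(i) **The assignment step.** Solve the LP and apply Proposition 3.1 with these costs.

(ii) **The merging step.** Process the nodes from the leaves upward. At $I$, combine the partial colorings of its children, leave $E_I$ uncolored, and apply Theorem 1.3 to $G_I$ with the palette of $I$. Let $U_I$ be the set of edges left uncolored.

At the root we have $k_h>2\Delta$. Hence $N=0$ and every edge is colored.

### 3.2 Analysis

**LEMMA 3.2.** *The resulting coloring has sum at most $\sum_ec(\sigma(e))$.*

PROOF. At node $I$, count each uncolored edge as having color $a_I$. Passing from a child to its parent does not increase this count. A change of distance $D$ at a node of height $h$ increases the sum by at most $k_hD$. By Theorem 1.3, the final sum is at most
$$\sum_I\Big(a_I|E_I|+O\big((h+1)k_h\big)\big(|E_I|+|U_I|\big)\Big),\tag{1}$$
where $h$ is the height of $I$. Here the term with $U_I$ pays for the merge at the parent of $I$.

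Suppose that $I$ owns slot $t$. The left siblings of $I$ and of its ancestors have distinct heights $h_i$, with $a_I=\sum_ik_{h_i}$ and $\sum_i\ell_{h_i}<t$. Therefore
$$a_I\le t+\sum_is_{h_i}=t+O(\lambda(t)^3).$$

It remains to charge the terms with $U_I$. For $h\le1$ they total $O(m)$. For $h\ge2$, let $I'$ be the leftmost grandchild of $I$. A vertex of degree at least $k_h/2$ in $G_I$ has at least $k_h/4$ edges outside $G_{I'}$. Thus
$$(h+1)k_h|U_I|=O(h^2)\,|G_I\setminus G_{I'}|.$$
Every edge $e\in G_I\setminus G_{I'}$ has $\sigma(e)>\ell_{h-2}\ge2^h$. An edge is charged at most once per height, so its total charge is $O(\lambda(\sigma(e))^3)$. Substituting in (1) proves the lemma. □

**LEMMA 3.3.** $\sum_t(h(t)+1)k_{h(t)}|x_t|=O\big(\sum_t\lambda(t)^4|x_t|\big)$.

PROOF. The leaves contribute $O(m)$. Consider a node of height $h\ge1$. On each of its $o_h$ owned slots, $|x_t|$ is at most its average over the span of the right child. That span has at least $k_h/4$ slots. The node therefore contributes $O(h^3)$ times the sum of $|x_t|$ over that span. Every slot $t$ there exceeds $\ell_{h-1}\ge2^h$. Summing over $h\le\lambda(t)$ gives the claim. □

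PROOF OF THEOREM 1.1 AND COROLLARY 1.2. By Proposition 3.1 and the two lemmas, the cost is $opt^*+O(\sum_t\lambda(t)^4|x_t|)$. The numbers $|x_t|/m$ form a distribution with mean $opt^*/m$. Jensen's inequality for the concave function $\ln^4(t+e^3)$ gives the theorem.

The edges at a vertex of degree $d$ have total LP cost at least $\binom{d+1}2$. Summing over the vertices and using convexity gives $opt^*/m\ge(\bar d+1)/2$, and the corollary follows. □

## 4. COMBINATORIAL APPROACH TO MERGING

We now prove Theorem 1.3. All colorings are proper and may be partial.

A vertex *misses* a color if none of its edges has that color. If $v$ misses $\alpha$ or $\beta$, the *$\alpha/\beta$ path from $v$* is its component in the subgraph with these two colors. To *swap* the path is to exchange the colors on it.

A vertex set is *elementary* if no two of its vertices miss the same color. An edge *leaves* a set if exactly one of its ends is in the set. For a set $C$ of colors, a vertex set $S$ is *$C$-tight* if $|S|$ is odd and each color of $C$ appears on $(|S|-1)/2$ edges inside $S$. If a vertex of such a set misses $\alpha\in C$, then no other vertex of the set misses $\alpha$, and no $\alpha$-edge leaves it.

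*Outline of the proof.* We pack the uncolored edges into forests, preferring forests of low index. If many forests are needed, we find nested vertex sets of comparable size, each connected by uncolored edges. Coloring an edge of an inner set while uncoloring an edge that leaves an outer set then counts as progress.

Inside a tight set, the Goldberg–Seymour theorem makes such exchanges without changing any class size (Lemma 4.3). Unless progress is already available, any three colors have a common tight set (Lemma 4.7). Finally, a random order of the colors yields a chain of exchanges that reaches outside (Lemma 4.8). The chain may be long, but none of its exchanges changes the class sizes.

### 4.1 Recoloring tools

The first lemma is the color orbit argument of Sanders and Steurer [2008], with class sizes tracked.

**LEMMA 4.1.** *Suppose that every vertex misses some color, and that a path of uncolored edges joins two vertices missing the same color. Then one edge of the path can be colored, without uncoloring any edge, at distance at most 3.*

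PROOF. Let the path be $v_0,\dots,v_j$, with $\alpha$ missed at both ends. If $v_1$ misses $\alpha$, color $v_0v_1$. Otherwise, take $\beta$ missed by $v_1$ and swap the $\alpha/\beta$ path from $v_1$. If this path does not end at $v_0$, give $v_0v_1$ the color $\alpha$. If it does, it has even length, so no class size has changed, and we continue with $v_1,\dots,v_j$. □

**LEMMA 4.2.** *Let $r$ miss a color $\alpha\in C$, and let $S,S'$ be $C$-tight sets containing $r$. Then $S\cap S'$ and $S\cup S'$ are $C$-tight, and no edge colored from $C$ joins $S\setminus S'$ to $S'\setminus S$.*

PROOF. Both $S-r$ and $S'-r$ are perfectly matched by $\alpha$, so the intersection and the union are odd. For a color in $C$, let $\nu(\cdot)$ count its edges inside a set. Then $\nu(S\cap S')+\nu(S\cup S')$ equals $\nu(S)+\nu(S')$ plus the number of its edges joining the two differences. It is also at most $(|S|+|S'|-2)/2=\nu(S)+\nu(S')$. Hence equality holds throughout. □

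So if $Y\ni r$ has a $C$-tight superset, it has a least one, denoted $\langle Y\rangle$. For $\delta\ne\alpha$, a set containing $r$ is $\{\alpha,\delta\}$-tight exactly when it consists of an even-length initial segment of the $\alpha/\delta$ path from $r$ together with some $\alpha/\delta$ cycles. By repeatedly adding forced vertices, we can compute $\langle Y\rangle$, or find that it does not exist, in polynomial time.

**LEMMA 4.3.** *Let $r\in Y$ and $|Y|\ge2$. Suppose that $Y$ lies in a $C$-tight set in which every vertex misses at least two colors of $C$.*

*(a) If $Y\subseteq X$ and $\langle Y\rangle\not\subseteq X$, then some edge inside $\langle Y\rangle$ that is colored from $C$ leaves $X$.*

*(b) Let $f$ be an edge inside $\langle Y\rangle$ that is colored from $C$. For some $y\in Y-r$, we can delete $f$ and add a new colored edge $ry$, altering only classes of $C$ and changing no class size.*

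PROOF. Let $\alpha\in C$ be missed by $r$.

(a) Suppose not. Then $\alpha$ perfectly matches $(\langle Y\rangle\cap X)-r$, so $\langle Y\rangle\cap X$ is odd. Each color of $C$ leaves exactly one vertex unmatched inside $\langle Y\rangle$, and by parity that vertex lies in $X$. So $\langle Y\rangle\cap X$ is tight, contradicting minimality.

(b) By Lemma 4.2, $\langle Y\rangle$ is the union of the sets $\langle\{r,y\}\rangle$ over $y\in Y-r$, and $f$ lies inside one of them. Call it $Z$.

Take the edges colored from $C$ that meet $Z$, and identify their ends outside $Z$ into one vertex $o$. The coloring remains proper, because each color leaves $Z$ at most once. Also $o$ misses $\alpha$. Now replace $f$ by $ry$. All degrees are at most $|C|-1$.

We claim that every odd set $S$ spans at most $|C|(|S|-1)/2$ edges. Only a set that contains $r$ and $y$ and was previously tight could fail. Such a set avoids $o$, since both $r$ and $o$ miss $\alpha$. By minimality it equals $Z$, whose edge count is unchanged.

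The Goldberg–Seymour theorem now colors this multigraph with $C$. By counting, each color again has $(|Z|-1)/2$ edges inside $Z$. The edges at $o$ have distinct colors, so we can permute $C$ to restore their old colors. □

### 4.2 The potential

Put $q=80(\lceil\log_2k\rceil+1)$. Each edge of the uncolored set $U$ has a *level* in $\{1,\dots,q\}$, initially $q$. For $i<q$, the edges of level $i$ must form a forest $F_i$. This layering follows the sparse certificates of Nagamochi and Ibaraki [1992]. Let
$$\Psi=\sum_{e\in U}\big(2q+\mathrm{level}(e)\big).$$
An *improvement* is a change of coloring and levels that lowers $\Psi$, at distance bounded by an absolute constant.

There are two simple improvements. If the ends of an edge lie in different components of a forest of lower level, move the edge to that forest. If a component of $F_1$ is not elementary, apply Lemma 4.1.

**PROPOSITION 4.4.** *If no simple improvement applies and some edge has level $q$, then an improvement can be found in expected polynomial time.*

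PROOF OF THEOREM 1.3. Make simple improvements and apply Proposition 4.4 for as long as possible. Initially $\Psi=3qu$, so the total distance is $O(u\log k)$.

At the end, $U$ is a union of fewer than $q$ forests, and each component of $U$ is elementary. An elementary set has at most one vertex of degree below $k/2$ in $H$. Each forest therefore has at most $N$ edges. □

### 4.3 Proof details

It remains to prove Proposition 4.4. Let $\varphi_0$ be the current coloring, and let $r$ be an end of an edge of level $q$. The components of $F_1,\dots,F_{q-1}$ that contain $r$ are nested and elementary, so their sizes lie between 2 and $k$. Hence for some $p$ with $159\le p<q$, the components $X_b\ni r$ of the forests $F_{p-10b}$ satisfy
$$X_0\subseteq X_1\subseteq\dots\subseteq X_8,\qquad|X_8|\le2|X_0|.\tag{2}$$

A *debt* is an edge that is colored in $\varphi_0$ and that we have since uncolored. A *pair* consists of two vertices and a color that both miss. When we count several pairs, no two of them may share both a vertex and the color. A pair can be stored as a *virtual edge* of its color, and deleting a colored virtual edge gives back a pair.

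**LEMMA 4.5.** *Consider a coloring of $H$ whose uncolored edges are $U$ and $t\le3$ debts, where the $i$th debt leaves $X_{a_i}$ and $a_i\ge1$. Suppose it has $t'\le3$ pairs, the $i$th lying in $X_{b_i}$. If*
$$t'>t,\qquad\text{or}\qquad t'=t\ \text{ and }\ \sum b_i<\sum a_i,\tag{3}$$
*then $\Psi$ can be brought below its value at $\varphi_0$, at a further distance of $O(1)$.*

PROOF. Store the pairs as virtual edges. For each $i$ in turn, delete the $i$th virtual edge and use Lemma 4.1 to color an edge of $F_{p-10b_i-(i-1)}$. These forests are distinct, and each connects the corresponding pair.

Put the $i$th debt in $F_{p-10a_i+(i-1)}$. These forests are also distinct. No cycle arises, because the ends of the debt are separated in $F_{p-10a_i}$ and hence in every higher forest.

If $t'>t$, then $t\le2$, and $\Psi$ changes by at most $3qt-(t+1)(2q+1)<0$. Otherwise it changes by at most $-10+6<0$. □

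We say that we *win* when we reach the situation of Lemma 4.5 within bounded distance of $\varphi_0$.

Call a coloring *admissible* if it leaves $U$ uncolored, lies within distance 6 of $\varphi_0$ (counting virtual edges in their classes), and has either

- no debt and no virtual edge, or
- one debt leaving $X_1$ and one colored virtual edge inside $X_1$.

This debt and this virtual edge cancel in (3). When starting from an admissible coloring, it therefore suffices to check (3) for the *new* debts and pairs. In an admissible coloring, every vertex misses at least $s-1$ colors.

The next lemma adapts the arguments of Kierstead [1984] and Tashkinov [2000]. It is proved in the appendix.

**LEMMA 4.6.** *Take an admissible coloring and $2\le b\le5$. At each vertex of $X_8$, mark between one and five colors that it misses. In polynomial time we either win or find a set $Z$, with $X_b\subseteq Z\subseteq X_{b+1}$, that is tight for all colors marked at its vertices.*

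**LEMMA 4.7.** *Let $\varphi$ be admissible, with the same class sizes as $\varphi_0$. Let $K$ be a set of at most three colors, and let $W$ be a set of colors of which each vertex of $X_8$ misses at least eleven. In polynomial time we either win or find a set $C$, with $K\subseteq C\subseteq K\cup W$, and a set $Z\supseteq X_1$ such that, in $\varphi$, the set $Z$ is $C$-tight and each of its vertices misses at least two colors of $C$.*

PROOF. We first alter the coloring temporarily so that every color of $K$ is missed in $X_5$. Treat the colors $\delta\in K$ in turn, using $b=2,3,4$.

Mark at each vertex of $X_8$ one missed color outside $K$, and let $Z_b$ be given by Lemma 4.6. If $\delta$ is missed in $Z_b$, there is nothing to do. Otherwise, let $\tau$ be the color marked at some $x\in Z_b$. The $\tau/\delta$ path from $x$ ends outside $Z_b$. Let $v$ be its last vertex in $Z_b$, and let $\tau'$ be the color marked at $v$.

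If $v\ne x$, swap the $\tau/\tau'$ path from $v$, which stays in $Z_b$ and ends at $x$. Now $v$ misses $\tau$, and the rest of the original path is the $\tau/\delta$ path from $v$. Swap it, so that $v$ misses $\delta$. The two swaps together have distance at most 2, and the second involves no edge inside $Z_b$.

Let $D$ consist of the at most six colors used as $\tau$ or $\tau'$. The classes outside $D$ are unchanged inside $X_2$, and the classes outside $D\cup K$ are unchanged everywhere.

Now mark the colors of $K$ where they are missed in $X_5$. Also mark two missed colors of $W\setminus(D\cup K)$ at each vertex of $X_8$. Apply Lemma 4.6 with $b=5$, let $C$ consist of the colors marked in the resulting set, and put $Z=\langle X_1\rangle$.

If $Z\not\subseteq X_2$, then Lemma 4.3 creates a new debt leaving $X_2$ and a new virtual edge in $X_1$, and we win. Otherwise $Z$ has the required properties in $\varphi$ as well, since $C\cap D=\emptyset$. □

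An exchange scrambles the classes that it uses. We therefore need a chain of exchanges in which each link is guaranteed by fresh colors.

The following definitions refer to $\varphi_0$. Let $A$ be the set of colors missed in $X_0$, so that $|A|\ge s|X_0|$. For $X_0\subseteq Y\subseteq X_1$ and a color $\delta$, say that $\alpha\in A$ *forces* a vertex if the vertex lies in every $\{\alpha,\delta\}$-tight superset of $Y$. Let $R_\delta(Y)$ be the set of vertices forced by at least half of $A$. The map $R_\delta$ is monotone and $R_\delta(Y)\supseteq Y$.

Let $\delta_1,\dots,\delta_k$ be a uniformly random order of the colors. Put $Y_0=X_0$ and $Y_t=R_{\delta_t}(Y_{t-1})$. The process *escapes* at the first $t$ with $Y_t\not\subseteq X_1$.

**LEMMA 4.8.** *The process escapes by time $k/2$ with probability at least $1-32/s$.*

The comparison between adding and omitting a color in this proof is inspired by the rainbow expansion argument of Alon et al. [2025].

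PROOF. Let $\nu_\delta(Y)$ count the $\delta$-edges inside $Y$, and put
$$\rho_\delta(Y)=\max\{0,\ |Y|-1-2\nu_\delta(Y)\}.$$
For $X_0\subseteq Y\subseteq X_1$, we claim that
$$|R_\delta(Y)|-|Y|\ge\rho_\delta(Y),\qquad\sum_\delta\rho_\delta(Y)\ge s|X_0|/2.\tag{4}$$

For the first inequality, consider the outer ends of the $\delta$-edges leaving $Y$. If $\delta$ is missed in $Y$, it is missed there exactly once, and every $\alpha$ forces all of these ends. Otherwise, by Lemma 4.2, each $\alpha$ forces all but at most one of them. Then at most one end is forced by less than half of $A$. In both cases the inequality follows.

For the second inequality, if $|Y|$ is odd, then $\Gamma(H)\le k-s$ gives a sum of at least $s(|Y|-1)$. If $|Y|$ is even, each of the at least $s|Y|$ colors missed in $Y$ contributes at least one.

From the time of escape on, replace the state by an absorbing top element $\top$, with $|\top|=2|X_1|$ and $\rho_\delta(\top)=0$. The maps remain monotone, and the first inequality of (4) still holds. Put $d_t=\mathbf E|Y_t|-\mathbf E|Y_{t-1}|$, and fix $t\le k/2$.

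For $i>t$, symmetry gives $\mathbf E\,\rho_{\delta_i}(Y_t)\le d_{t+1}$.

For $i\le t$, let $Y'$ be the result of the first $t$ steps with step $i$ omitted. Then $(Y',\delta_i)$ has the same distribution as $(Y_{t-1},\delta_t)$. Also $Y'\subseteq Y_t$ by monotonicity. Adding a vertex raises $\rho_\delta$ by at most one, so
$$\mathbf E\,\rho_{\delta_i}(Y_t)\le\mathbf E\,\rho_{\delta_i}(Y')+\mathbf E\big(|Y_t|-|Y'|\big)\le2d_t .$$

Summing over $i$ and using (4), we obtain
$$\tfrac12s|X_0|\Pr[Y_{k/2}\ne\top]\le k(d_t+d_{t+1}).$$
Now sum over $t=1,\dots,k/2$. By (2), the right side totals at most $4k|X_1|\le8k|X_0|$, which proves the lemma. □

PROOF OF PROPOSITION 4.4. Each vertex misses at least $s$ colors. By Hoeffding's inequality for sampling without replacement, the probability that fewer than twelve of them lie in the second half of the order is at most $e^{-s/8}$. Since $|X_8|\le k$, with probability at least $1/2$ this happens at no vertex of $X_8$ and the process escapes at some time $t\le k/2$. Resample until both conditions hold.

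Form a *workspace* $W$ by choosing twelve such colors for each vertex of $X_8$. Then $|W|\le24|X_0|$. Call $\delta_i$ *effective* if $i\le t$ and $Y_i\ne Y_{i-1}$. There are at most $2|X_0|$ effective colors, and none is in $W$.

We perform a sequence of exchanges at decreasing effective indices. After each exchange, the following will hold.

- There is one debt, which leaves $X_1$, and one virtual edge $ry$ inside $X_1$, which is colored from $W$.
- All class sizes equal those of $\varphi_0$, and all classes outside $W$ are unchanged.

It follows that each vertex of $X_8$ still misses at least eleven colors of $W$.

For the first exchange, let $i=t$ and take $y\in R_{\delta_t}(Y_{t-1})\setminus X_1$. For a later exchange, let $ry$ be the virtual edge. If $y\in X_0$, we win. Otherwise, choose $i$ with $y\in Y_i\setminus Y_{i-1}$.

At least $50|X_0|$ colors $\alpha\in A$ force $y$ with respect to $Y_{i-1}$ and $\delta_i$. At most $28|X_0|$ colors are effective, lie in the initial workspace, or have been chosen as $\alpha$ before. Choose a forcing color $\alpha$ outside these. The classes $\alpha$ and $\delta_i$ are then still as in $\varphi_0$.

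Apply Lemma 4.7, with $K$ consisting of $\alpha$, $\delta_i$, and the color of the virtual edge if there is one. Unless we win, we obtain a color set $C$ for which Lemma 4.3 applies to $Y_{i-1}$. The set $\langle Y_{i-1}\rangle$ is $\{\alpha,\delta_i\}$-tight, so it contains $y$.

In the first exchange, let $f$ be an edge leaving $X_1$, as given by Lemma 4.3(a). This edge becomes the debt. In later exchanges, let $f$ be the virtual edge. Lemma 4.3(b) replaces $f$ by a virtual edge $ry'$ with $y'\in Y_{i-1}$. Adding $\alpha$ and $\delta_i$ to $W$ restores the invariants.

The index $i$ strictly decreases, so we eventually win. Lemma 4.5 then gives the improvement. □

## REFERENCES

ALON, N., BUCIĆ, M., SAUERMANN, L., ZAKHAROV, D., AND ZAMIR, O. 2025. Essentially tight bounds for rainbow cycles in proper edge-colourings. *Proc. London Math. Soc. 130*.

BAR-NOY, A., BELLARE, M., HALLDÓRSSON, M. M., SHACHNAI, H., AND TAMIR, T. 1998. On chromatic sums and distributed resource allocation. *Inf. Comput. 140*, 183–202.

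CHEN, G., HAO, Y., YU, X., AND ZANG, W. 2024. A short proof of the Goldberg–Seymour conjecture. arXiv:2407.09403.

CHEN, G., JING, G., AND ZANG, W. 2019. Proof of the Goldberg–Seymour conjecture on edge-colorings of multigraphs. arXiv:1901.10316.

EDMONDS, J. 1965. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards 69B*, 125–130.

GANDHI, R. AND MESTRE, J. 2009. Combinatorial algorithms for data migration to minimize average completion time. *Algorithmica 54*, 54–71.

HALLDÓRSSON, M. M., KORTSARZ, G., AND SVIRIDENKO, M. 2011. Sum edge coloring of multigraphs via configuration LP. *ACM Trans. Algorithms 7*, 2.

JING, G. 2023. On edge coloring of multigraphs. arXiv:2308.15588.

KAHN, J. 1996. Asymptotics of the chromatic index for multigraphs. *J. Combin. Theory Ser. B 68*, 233–254.

KIERSTEAD, H. A. 1984. On the chromatic index of multigraphs without large triangles. *J. Combin. Theory Ser. B 36*, 156–160.

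LAU, L. C., RAVI, R., AND SINGH, M. 2011. *Iterative Methods in Combinatorial Optimization*. Cambridge University Press.

MARX, D. 2009. Complexity results for minimum sum edge coloring. *Discrete Appl. Math. 157*, 1034–1045.

NAGAMOCHI, H. AND IBARAKI, T. 1992. A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. *Algorithmica 7*, 583–596.

PADBERG, M. W. AND RAO, M. R. 1982. Odd minimum cut-sets and $b$-matchings. *Math. Oper. Res. 7*, 67–80.

ROHWEDDER, L. AND SCHNAARS, L. 2026. Graph scheduling with group completion times. arXiv:2606.31530.

SANDERS, P. AND STEURER, D. 2008. An asymptotic approximation scheme for multigraph edge coloring. *ACM Trans. Algorithms 4*, 2.

TASHKINOV, V. A. 2000. On an algorithm for the edge coloring of multigraphs (in Russian). *Diskretn. Anal. Issled. Oper. Ser. 1, 7*, 72–85.

## APPENDIX — Missing Proofs

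### Proof of Proposition 3.1

We adapt the iterated rounding of Rohwedder and Schnaars [2026] to nested intervals. We use the following standard consequence of uncrossing; see their Lemma 7 and [Lau et al. 2011, Chapter 9]. On the support of a point of $P$, the tight constraints are spanned by the tight degree constraints together with a laminar family of tight odd-set constraints.

Put $\theta_h=20(h+1)^2$. Initially, every vertex is *live* at every node. Minimize $\sum c(t)x_{et}$ over $x\ge0$ with $\sum_tx_{et}=1$, subject to two conditions at each node $I$ of height $h$:

1. Each live vertex has load at most $\ell_h$ in the span of $I$.
2. The sum of the vectors $x_t$ over the span, omitting the variables *discarded at $I$*, lies in $\ell_hP$.

Initially nothing is discarded, and our LP solution is feasible.

Compute an optimal extreme point and permanently fix its integral variables. Suppose that a vertex live at $I$ is incident with at most $\theta_h$ fractional variables in the span of $I$. Then it ceases to be live at $I$, and those variables are discarded at $I$. They still count in condition 1 at their other ends. The current point stays feasible, and we repeat.

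Suppose that this process stalls with $n>0$ fractional variables. Let $n_I$ be the number of vertices live at $I$. A fractional variable that counts in condition 2 has both ends live. A laminar family has at most $n_I$ distinct traces of size at least two on the live vertices. The tight constraints at $I$ therefore have rank at most $3n_I$ on the fractional variables.

At height $h$ we have $\sum_In_I\le2n/\theta_h$. The assignment constraints have rank at most $n/2$. The total rank is thus at most
$$n/2+6n\sum_{h\ge0}1/\theta_h<n,$$
which is impossible at an extreme point.

So we end with an integral solution of no greater cost. The degrees in $G_I$ are at most $\ell_h+\theta_h$. An odd set $S$ with $|S|\ge3$ spans at most
$$\ell_h(|S|-1)/2+\theta_h|S|\le(\ell_h+3\theta_h)(|S|-1)/2$$
edges of $G_I$. □

### Proof of Lemma 4.6

If $X_8$ is not elementary, we have a new pair and no new debt, and we win. So assume that it is elementary.

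A *tree* is a sequence of colored edges $e_1,\dots,e_n$ in which $e_i$ joins a new vertex $y_i$ to $V_{i-1}=X_b\cup\{y_1,\dots,y_{i-1}\}$. Each color used on the tree must have a *home*. This is a vertex that misses the color and lies in $V_{i-1}$ for every $e_i$ of that color. Colors not used on the tree are *free*.

Grow a maximal tree inside $X_{b+1}$ using marked colors, each with its home at the vertex where it is marked. If no edge leaving $V_n$ has a color marked in $V_n$, then $Z=V_n$ is as required.

Otherwise, such an edge $zz'$ leaves $X_{b+1}$, with $z\in V_n$. Uncolor it. Its color is now missed at $z$, at $z'$, and at another vertex of $V_n$. If $z'\notin X_{b+2}$, we have a debt leaving $X_{b+2}$ and a pair in $X_{b+1}$, and we win. So assume that $z'\in X_{b+2}$. We show that we win in this case too, by moving the pair into $X_b$.

*Control of class sizes.* We maintain the following invariant.

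> (∗) The set of colors missed in $X_8$ is unchanged. One of them is missed there three times, and each of the others once. Vertices outside $X_8$ miss the same colors as at the start.

A class size is determined by the number of vertices missing that color, so (∗) keeps the distance bounded. We use two operations.

The first recolors an edge inside $X_8$ whose old color is missed in $X_8$. This preserves (∗).

The second swaps a path that starts in $X_8$ and whose two colors are both missed in $X_8$. If the path ends in $X_8$, then (∗) is preserved. If it ends outside, the numbers of vertices of $X_8$ missing the two colors become $(2,2)$, $(0,4)$, or $(0,2)$. In the last case a third color is still missed three times. In each case we have two new pairs against one new debt, and we win. We may therefore assume that (∗) always holds.

No vertex will be the home of more than five colors. By (∗), every vertex of $X_8$ then misses a free color.

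We alternate between two situations, one of which holds now.

- **(A)** A tree color $\gamma$ is missed at its home $w$, at another vertex $z\in V_n$, and at a third vertex $z'\in X_{b+2}$.
- **(B)** A free color $\alpha$ is missed at two vertices of $V_n$.

*From (B), we win or shorten the tree.* If both vertices lie in $X_b$, we win, since the debt leaves $X_{b+1}$. Otherwise, truncate the tree so that the later of the two is $y_n$, and write $e_n=zy_n$. If $z$ does not miss $\alpha$, take a free color $\tau$ that it misses and swap the $\alpha/\tau$ path from $z$.

Now $z$ misses $\alpha$, and so does at least one of the original two vertices. If $y_n$ does not, delete $e_n$ from the tree, and (B) still holds. If $y_n$ does, recolor $e_n$ with $\alpha$ and delete it from the tree. Its old color is now missed at its home, at $z$, and at $y_n$. So (A) or (B) holds for the shorter tree.

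*From (A), we win or reach (B).* Let $e_j$ be the first tree edge of color $\gamma$, and put $V'=V_{j-1}$, so that $w\in V'$. If another vertex of $V'$ misses $\gamma$, truncating the tree before $e_j$ gives (B). Assume that none does.

By (2), we have $n\le|X_b|$. So some $x\in X_b$ is the home of at most one color. Let $\beta$ be a free color missed by $x$. If $x\ne w$ and the $\gamma/\beta$ path from $x$ does not end at $w$, truncate before $e_j$ and swap this path. This gives (B).

Otherwise, the $\gamma/\beta$ path $Q$ from $z$ avoids both $x$ and $w$. There are three cases.

**Case 1: $Q$ leaves $X_{b+3}$.** Uncolor its first edge that does so, and swap the part of $Q$ before that edge. Now $x$ and $z$ miss $\beta$, while $w$ and $z'$ miss $\gamma$. These pairs lie in $X_{b+1}$ and $X_{b+2}$, and the new debts leave $X_{b+1}$ and $X_{b+3}$. We win.

**Case 2: $Q$ stays in $X_{b+3}$ and avoids $V'$.** By (∗), it ends at $z'$. Swap it. If it contains no tree edge, (B) holds. Otherwise, make $x$ the home of $\beta$. Then (A) holds for $\beta$, whose first tree edge comes after $e_j$. So this case occurs at most $n$ times in succession.

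**Case 3: $Q$ stays in $X_{b+3}$ and meets $V'$.** Truncate the tree before $e_j$, which makes $\gamma$ free. Follow $Q$ from $z$ to its first vertex in $V'$, and reverse this segment. We obtain a path $v_0,\dots,v_t$ that meets $V'$ only in $v_0$ and has two properties:

- The color of each edge $v_{i-1}v_i$ is free and is missed in $V'\cup\{v_1,\dots,v_{i-1}\}$.
- Some free color is missed twice in $V'\cup\{v_1,\dots,v_t\}$.

We shorten this path by Kierstead's argument, using only free colors. Truncate it so that $t$ is least subject to the second property. If $t=0$, then (B) holds. Otherwise, $v_t$ and exactly one earlier vertex $v$ miss some free color $\alpha$. Write $v=v_i$, with $i=-1$ if $v\in V'-v_0$.

If $i=t-1$, recolor the last edge with $\alpha$ and drop $v_t$. The old color of that edge is now missed twice, so both properties persist.

If $i<t-1$, take a free color $\tau$ missed by $v_{i+1}$, and swap the $\alpha/\tau$ path from $v_{i+1}$. By the minimality of $t$, none of the first $i+1$ edges has color $\alpha$ or $\tau$. If the swapped path does not end at $v$, then both $v$ and $v_{i+1}$ miss $\alpha$, and we truncate at $v_{i+1}$. If it ends at $v$, these two vertices exchange their missed colors $\alpha$ and $\tau$. Both properties persist, and $i$ increases.

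Each step lowers $t$, or raises $i$ while keeping $t$ fixed. Hence we reach (B).

The tree never grows, and it shrinks at each visit to (B). We therefore win after polynomially many operations. □
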